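# Universal accuracy of adaptive particle-based online additive smoothing: the βN/3 law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AdaSmooth algorithm propagates $N$ particles and performs a round of backward sampling whenever these have fewer than $\beta N$ distinct ancestors. The threshold $\beta$ guards against path degeneracy and has so far been tuned by simulation. We ask what accuracy a given threshold delivers. For small $\beta$ the answer is universal: the asymptotic variance is that of the average of $\beta N/3$ independent draws from the joint-smoothing distribution. To leading order, the proposal, the adjustment multipliers and the resampling threshold affect only the cost. The constant 3 holds for most thresholds in every short dyadic interval. For every threshold the constant lies between 2 and 4, and these bounds are sharp. Neither stationarity nor compactness is required. The law yields single-run confidence intervals at no extra order of complexity.

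## 1. INTRODUCTION

### 1.1 Background

Let $\chi$ and $(\ell_m)$ be unnormalized initial and transition densities on general measurable spaces. They define the joint-smoothing distributions

$$\phi_{0:n}(x_{0:n})\propto\chi(x_0)\prod_{m=0}^{n-1}\ell_m(x_m,x_{m+1}),$$

whose last marginals we denote by $\phi_n$. *Online additive smoothing* is the recursive computation of $\phi_{0:n}h_n$, where

$$h_n(x_{0:n})=h_0(x_0)+\sum_{m=0}^{n-1}\tilde h_m(x_m,x_{m+1}).$$

The AdaSmooth algorithm of Mastrototaro, Olsson and Alenlöv (2024), henceforth MOA, does this by following the ancestral lines of an auxiliary particle filter. It also counts, by means of *Enoch indices*, how many of the particles present after the latest backward-sampling round still have descendants. When the count drops below $\beta N$, every particle averages its smoothing statistic with that of a backward draw.

This rule ignores the functional, and the count ignores the sizes of the surviving families. It is therefore not obvious that $\beta$ says anything quantitative about the error. Our question is: *how many exact draws from $\phi_{0:n}$ is a run with threshold $\beta$ worth?*

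### 1.2 Previous work

Tracing ancestral lines gives a variance that is quadratic in $n$ (Poyiadjis, Doucet and Singh, 2011). Backward smoothing restores linear growth (Del Moral, Doucet and Singh, 2010; Olsson and Westerborn, 2017), and Dau and Chopin (2023) give non-asymptotic bounds for a broad family of backward kernels. These stability results are upper bounds with model-dependent constants. Dubarry and Douc (2011) obtain an asymptotic variance equal to the posterior variance, but through offline MCMC passes over whole trajectories.

The closest work is MOA, which derives the asymptotic variance for deterministic schedules. Under strong mixing it bounds this variance in terms of $(3\Delta-1)/2$, where $\Delta$ is the largest gap between rounds. The factor $3/2$ there has the same origin as the one behind our constant. The Enoch rule is treated only heuristically in MOA, using the coalescent limit of Koskela et al. (2020); see Koskela et al. (2024) for a corrected form of that limit.

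Jacob, Murray and Rubenthaler (2015) bound ancestor counts by comparison with a neutral population model. We need a sharp estimate, of the kind Kolmogorov proved for critical branching processes. The device of studying reciprocals of survival probabilities comes from that literature (Agresti, 1975; Kersting, 2020).

Genealogies also underlie single-run variance estimators (Chan and Lai, 2013; Lee and Whiteley, 2018; Olsson and Douc, 2019). For backward smoothers, Janati El Idrissi, Le Corff and Petetin (2022) construct such estimators, with complexity at least quadratic in $N$.

### 1.3 Our contribution

Let $\sigma_n^2(\beta)$ be the asymptotic variance of AdaSmooth as $N\to\infty$, and let $V_n$ be the variance of $h_n$ under $\phi_{0:n}$. We prove that

$$\frac{\sigma_n^2(\beta)}{N}\approx\frac{V_n}{\beta N/3},$$

with an error bound that is uniform in the horizon. To our knowledge, no model-free relation of this kind is known for an online particle smoother.

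Informally, the mechanism is as follows. The rule fires when the probability that two lineages have merged since the last round reaches $2/(\beta N)$, however long this takes. Each round halves the probability that two lineages coincide. That probability therefore follows a sawtooth between $2/(\beta N)$ and $4/(\beta N)$, with mean $3/(\beta N)$. A functional may resonate with the sawtooth, but only for few thresholds.

Section 2 describes the algorithm and its limiting schedule, Section 3 states the results, Section 4 gives examples and Section 5 concludes. Proofs are in the Appendix. Numbered results of MOA refer to the arXiv version.

## 2. THE SMOOTHER AND ITS LIMITING SCHEDULE

Let $\nu$ and $p_m$ be the proposal densities and $\vartheta_m$ the adjustment multipliers. Put $w_{-1}=\chi/\nu$ and $w_m(x,x')=\ell_m(x,x')/(\vartheta_m(x)p_m(x,x'))$. Until Section 3.2, multinomial selection takes place at every step. We allow $M\ge1$ backward draws per round, as in Algorithm B.1 of MOA. AdaSmooth itself has $M=1$.

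**Algorithm 1.** Draw $\xi_0^i\sim\nu$ independently and set $\omega_0^i=w_{-1}(\xi_0^i)$, $\tau_0^i=h_0(\xi_0^i)$ and $E_0^i=i$, for $1\le i\le N$. For $m=0,\dots,n-1$:

1. For each $i$, draw $I^{i,0}$ with probabilities proportional to $(\omega_m^j\vartheta_m(\xi_m^j))_j$, and then $\xi_{m+1}^i\sim p_m(\xi_m^{I^{i,0}},\cdot)$. Set $\omega_{m+1}^i=w_m(\xi_m^{I^{i,0}},\xi_{m+1}^i)$ and $E_{m+1}^i=E_m^{I^{i,0}}$.
2. If the $E_{m+1}^i$ take fewer than $\beta N$ distinct values, set $\varepsilon_m=M$ and reset $E_{m+1}^i=i$. Otherwise set $\varepsilon_m=0$.
3. For each $i$, draw $I^{i,1},\dots,I^{i,\varepsilon_m}$ independently with probabilities proportional to $(\omega_m^j\ell_m(\xi_m^j,\xi_{m+1}^i))_j$, and set

$$\tau_{m+1}^i=\frac1{1+\varepsilon_m}\sum_{l=0}^{\varepsilon_m}\left(\tau_m^{I^{i,l}}+\tilde h_m(\xi_m^{I^{i,l}},\xi_{m+1}^i)\right).\tag{1}$$

Return $\hat h_n=\sum_i\omega_n^i\tau_n^i/\sum_i\omega_n^i$.

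**Assumption 1.** The functions $\chi$, $\ell_m$ and $\vartheta_m$ are positive. Each $w_m$ and each $\vartheta_m$ is bounded.

We fix the horizon $n$ and put $\vartheta_n\equiv1$, as this multiplier is not used. Write $z_0=x_0$ and $z_m=(x_{m-1},x_m)$. The limiting law $\eta_m$ of a particle together with its parent is given by $\eta_0=\nu$ and

$$\eta_{m+1}(dx,dx')\propto\phi_m(dx)\,\vartheta_m(x)\,p_m(x,x')\,dx'.$$

Define

$$G_m=\frac{w_{m-1}\vartheta_m}{\eta_m(w_{m-1}\vartheta_m)},\qquad Q_mf(z_m)=G_m(z_m)\int f(x_m,x')\,p_m(x_m,x')\,dx',$$

so that $\eta_mQ_m=\eta_{m+1}$. For $t\le n$, let $\pi_t\propto\vartheta_t(x_t)\phi_{0:t}$; in particular $\pi_n=\phi_{0:n}$. Under $\pi_t$, the variable $Z_m$ has density

$$H_{m,t}=Q_m\cdots Q_{t-1}G_t$$

with respect to $\eta_m$. Put

$$c_m=\eta_m(H_{m,n}^2)\ge1.$$

One may think of $c_m/N$ as the probability that two lineages merge at step $m$.

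For $s\le t<n$, define

$$u_{t+1,t}=1,\qquad u_{m,t}=1-\exp(-Q_mu_{m+1,t}),\qquad a_{s,t}=\eta_su_{s,t}.\tag{2}$$

Lemma B.1 shows that $a_{s,t}$ is the limiting fraction of the time-$s$ particles that have descendants at time $t+1$.

Set $s_0=0$. Recursively, let $t_j$ be the first $t\in[s_j,n-1]$ with $a_{s_j,t}<\beta$, and let $s_{j+1}=t_j+1$. Let $J$ be the first $j$ for which there is no such $t$, and put $t_J=n$. The integer intervals $\mathsf C_j=[s_j,t_j]$, $0\le j\le J$, are the *cycles*. The *limiting schedule* performs its $J$ rounds at $t_0,\dots,t_{J-1}$. We call $\beta$ *regular* if it differs from the finitely many numbers $a_{s,t}$.

## 3. THEORETICAL RESULTS

### 3.1 Selection at every step

We first need a central limit theorem under the Enoch rule.

**Proposition 3.1 (asymptotic normality).** *Let Assumption 1 hold, let $\beta$ be regular, and let the terms of $h_n$ belong to $L^2(\phi_{0:n})$. Then Algorithm 1 follows the limiting schedule with probability tending to one as $N\to\infty$. Moreover, $\sqrt N(\hat h_n-\phi_{0:n}h_n)$ converges in distribution to $\mathcal N(0,\sigma_n^2(\beta))$, where $\sigma_n^2(\beta)$ is (B.2) evaluated at the limiting schedule.*

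Formula (B.2) defines $\sigma_n^2(\beta)$ also for non-regular $\beta$. The next two assumptions involve constants $K\ge1$, $\varrho\in(0,1)$ and $\kappa\in(2,3]$. We put $\gamma=1-2/\kappa$.

**Assumption 2.** For all $0\le k\le l\le t\le n$, the maximal correlation between $X_k$ and $X_l$ under $\pi_t$ is at most $K\varrho^{l-k}$.

**Assumption 3.** With $A_m=\max_{m\le t\le n}\eta_m(H_{m,t}^\kappa)$,

$$\sum_{m=0}^nA_m\le Kn,\qquad \phi_{0:n}|h_0|^{4/\gamma}+\sum_{m=0}^{n-1}\phi_{0:n}|\tilde h_m|^{4/\gamma}\le Kn.$$

Assumption 3 concerns time averages only, so it tolerates outlying observations. Both assumptions are verified for two classes of models in Section 4.1.

**Theorem 3.2 (the $\beta N/3$ law).** *Let Assumptions 1–3 hold and put $\delta=\gamma/12$. There is a constant $C$, depending only on $K$, $\varrho$ and $\kappa$, with the following properties.*

*(i) If $\beta\le1/2$ and $n\ge\beta^{-2}$, then*

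$$\frac2MV_n-C\beta^\delta n\ \le\ \beta\sigma_n^2(\beta)\ \le\ \Big(2+\frac2M\Big)V_n+C\beta^\delta n.$$

*(ii) If $\beta_0\le1/4$ and $n\ge\beta_0^{-2}$, then*

$$\frac1{\beta_0}\int_{\beta_0}^{2\beta_0}\left|\beta\sigma_n^2(\beta)-\Big(1+\frac2M\Big)V_n\right|d\beta\ \le\ C\beta_0^\delta n.$$

*(iii) Under the conditions of (i), the number of rounds satisfies*

$$\Big|J-\frac\beta2\sum_{m=0}^nc_m\Big|\le C\beta^{1+\delta}n.$$

Consider $M=1$ and the non-degenerate case $V_n\ge vn$, with $v>0$ fixed. By (ii) and Markov's inequality,

$$\frac{\beta\sigma_n^2(\beta)}{V_n}=3+O(\beta_0^{\delta/2})$$

for all but a fraction $O(\beta_0^{\delta/2})$ of the thresholds in $[\beta_0,2\beta_0]$. This holds uniformly over the models and functionals satisfying the assumptions. By (i), even the exceptional thresholds give a ratio in $[2,4]$, up to $O(\beta_0^\delta)$.

The quality of the particle filter enters at leading order only in (iii). At fixed small $\beta$, a better proposal therefore gives fewer rounds and the same error.

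Parts (ii) and (iii) also determine the best number of draws. The product of the variance and the number $MJ$ of draws per particle is, to leading order,

$$\frac{M+2}{2}\,V_n\sum_{m=0}^nc_m .$$

At equal backward-sampling cost, the single draw used by AdaSmooth is thus optimal.

Finally, $V_n$ is easy to estimate online. Let $\tilde\tau_0^i=h_0^2(\xi_0^i)$. Update $\tilde\tau$ as in (1), with the same indices, but with the summand $\tau+\tilde h_m$ replaced by $\tilde\tau+2\tau\tilde h_m+\tilde h_m^2$. Put

$$\hat V_n=\frac{\sum_i\omega_n^i\tilde\tau_n^i}{\sum_i\omega_n^i}-\hat h_n^2 .$$

This takes $O(N)$ further operations per step and no further backward draws.

**Corollary 3.3 (single-run confidence intervals).** *Let Assumptions 1–3 hold, with $M=1$, $V_n\ge vn$, $\beta_0\le1/4$ and $n\ge\beta_0^{-2}$. Draw $\beta$ uniformly from $[\beta_0,2\beta_0]$ before the run. For $z>0$,*

$$\lim_{N\to\infty}\mathbb P\left(|\hat h_n-\phi_{0:n}h_n|\le z\sqrt{\frac{3\hat V_n}{\beta N}}\right)=\mathbb P(|\mathcal N(0,1)|\le z)+O(\beta_0^\delta).$$

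*If 3 is replaced by 4, then for every fixed regular $\beta\in[\beta_0,2\beta_0]$ the limit is at least $\mathbb P(|\mathcal N(0,1)|\le z)-O(\beta_0^\delta)$. The implied constants depend only on $K,\varrho,\kappa,v$ and $z$.*

*Proof.* By Lemma B.2, $\hat V_n\to V_n$ in probability. For regular $\beta$, the coverage therefore converges to $\mathbb P(r^{1/2}|\mathcal N(0,1)|\le z)$, where $r=\beta\sigma_n^2(\beta)/(3V_n)$. This is a decreasing Lipschitz function of $r\ge0$. The first claim follows from dominated convergence and Theorem 3.2(ii). The second follows in the same way from Theorem 3.2(i). ∎

### 3.2 Adaptive selection

Suppose now that selection is triggered when the effective sample size falls below $\alpha N$, and at the latest after $d$ steps. For $\alpha$ outside a finite set, the selection times up to $n$ agree with a deterministic sequence with probability tending to one (MOA, Lemma 3.5 and Remark D.2).

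With deterministic selection times, the algorithm is Algorithm 1 applied to the *block model* (MOA, Proposition C.1). The states of that model are the path segments between selections, the last segment being cut at $n$. Enoch indices change only at selection times, so the Enoch rule is also the same.

Consequently, all results of Section 3.1 hold under adaptive selection whenever the block model satisfies the assumptions, with time counted in blocks. Since $V_n$ is unchanged by blocking, the leading term of the variance does not depend on $\alpha$.

## 4. EXAMPLES

### 4.1 Strongly mixing and linear Gaussian models

**Proposition 4.1.** *Assumptions 1–3 hold, with constants independent of $n$, in the following two cases. This is so both for the original model and for block models with blocks of length at most $d$.*

*(a) The reference measures are probability measures, $\chi>0$, and $0<\underline\varepsilon\le\ell_m\le\bar\varepsilon$. The weight functions, the multipliers and the terms of $h_n$ are uniformly bounded.*

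*(b) The model is the stationary scalar hidden Markov model $X_{m+1}=aX_m+\sigma_UU_{m+1}$, $Y_m=bX_m+\sigma_VW_m$, with $|a|<1$ and standard Gaussian noise. The data are generated by the model, the filter is the bootstrap filter, and the terms of $h_n$ are given by fixed polynomials. Here the assumptions hold with probability at least $1-\epsilon$ over the data, for any $\epsilon>0$, with $K$ depending on $\epsilon$.*

Case (a) is the setting of the stability theorem of MOA. Case (b) includes the first numerical example of MOA, which that theorem does not cover.

### 4.2 An exactly solvable model

Let the states be independent uniform signs, proposed from their own law, with $\vartheta_m\equiv1$ and $M=1$. Take $h_n=\sum_kb_kx_k$ with $b_k\in\{0,1\}$. Then $H_{m,t}\equiv1$.

Every cycle but the last has length $\Delta$, the number of iterations of $a\mapsto1-e^{-a}$ needed to go from 1 to below $\beta$. The increments of $1/a$ tend to $1/2$, so $\beta\Delta\to2$ as $\beta\to0$. Formula (B.2) becomes $\sigma_n^2=\sum_kb_k(1+S_k)$, with $S_k$ as in Lemma C.1. For $k\in\mathsf C_j$, we have $S_k\to t_j-k+\Delta$ as $n\to\infty$.

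If $b_k\equiv1$, then $\sigma_n^2/V_n\to(3\Delta+1)/2$:

| $\beta$ | $\Delta$ | exact $\lim_n\sigma_n^2/V_n$ | $3/\beta$ |
|---|---|---|---|
| 0.5 | 2 | 3.5 | 6 |
| 0.2 | 8 | 12.5 | 15 |
| 0.1 | 18 | 27.5 | 30 |

Now fix $\epsilon\in(0,1)$ and let $b_k=1$ only on the last $\lfloor\epsilon\Delta\rfloor$ points of each cycle. Then $\lim_{\beta\to0}\lim_{n\to\infty}\beta\sigma_n^2/V_n=2+\epsilon$. Using the first $\lfloor\epsilon\Delta\rfloor$ points instead gives $4-\epsilon$. Thus the range $[2,4]$ in Theorem 3.2(i) is sharp, and the average in (ii) cannot be replaced by a supremum.

## 5. CONCLUSIONS

Counting ancestors calibrates AdaSmooth. A user who wants the precision of $N_0$ exact draws can take $N=3N_0/\beta$, and the rule then finds the number of rounds that the model requires.

The results concern the asymptotic variance, so $N$ tends to infinity first, and we make no finite-$N$ claim. The law is a small-$\beta$ statement: in Section 4.2 it is accurate to about 10% at $\beta=0.1$ but rough at $\beta=0.5$. The exponent $\delta$ is not optimized. Resampling schemes other than the multinomial one are not covered.

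## APPENDIX

## A. Introduction to the Appendix

Section B proves Proposition 3.1. Section C reduces the variance to an explicit sum, and Section D estimates the sum of the $c_m$ over a cycle. Sections E and F prove Theorem 3.2 and Proposition 4.1.

We write $\mathbb E_t$ for expectation under $\pi_t$, and $\mathbb E=\mathbb E_n$. Constants $C$ depend only on $K,\varrho,\kappa$. Under $\pi_t$ the chain $(Z_m)$ is Markov, with

$$\mathbb E_t[f(Z_{m+1})\mid Z_m]=Q_m(H_{m+1,t}f)/H_{m,t},\qquad m<t.$$

Consider the operator $f(Z_k)\mapsto\mathbb E_t[f(Z_k)\mid Z_l]-\mathbb E_tf(Z_k)$. By Assumption 2 and the Markov property, its norm on $L^2(\pi_t)$ is at most $C\varrho^{|k-l|}$. On $L^1$ and $L^\infty$ its norm is at most 2. The Riesz–Thorin theorem gives, for each $1<r<\infty$, constants $C_r$ and $\varrho_r<1$ such that

$$\big\|\mathbb E_t[f(Z_k)\mid Z_l]-\mathbb E_tf(Z_k)\big\|_r\le C_r\varrho_r^{|k-l|}\|f(Z_k)\|_r.\tag{A.1}$$

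Under $\phi_{0:n}$, put

$$T_m=\mathbb E[h_m\mid X_m],\qquad D_m=T_m+\tilde h_m-T_{m+1},\qquad F_m=\mathbb E[h_n\mid X_m]-\mathbb Eh_n.$$

Then $h_n=T_n+\sum_{k<n}D_k$ and $\mathbb E[D_k\mid X_{k+1:n}]=0$. With $v_k=\mathbb ED_k^2$ for $k<n$ and $v_n=\mathbb EF_n^2$, orthogonality gives

$$V_n=\sum_{k=0}^nv_k.\tag{A.2}$$

Neither $v_k$ nor $c_k$ depends on $\beta$.

## B. Proof of Proposition 3.1

**Lemma B.1.** *The fraction of time-$s$ particles with descendants at time $t+1$ converges in probability to $a_{s,t}$.*

*Proof.* Let $z_m^i$ be particle $i$ together with its parent, and let $E_m^i$ here denote the index of its time-$s$ ancestor. Given the past, the $z_{m+1}^i$ are independent with law $\sum_jQ_m(z_m^j,\cdot)/(N\hat G)$, where $\hat G=N^{-1}\sum_jG_m(z_m^j)$. By the standard law of large numbers for particle filters (Del Moral, 2004), $N^{-1}\sum_if(z_m^i)\to\eta_mf$ in probability for bounded $f$. In particular $\hat G\to1$.

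For $0\le f\le1$, set

$$\Psi_m(f)=\frac1N\sum_{e=1}^N\ \prod_{i:E_m^i=e}\big(1-f(z_m^i)\big).$$

Changing one new particle and its parent changes $\Psi_{m+1}(f)$ by at most $2/N$. By the Efron–Stein inequality, the conditional variance of $\Psi_{m+1}(f)$ is at most $2/N$. Its conditional mean is

$$\frac1N\sum_e\Big(1-\frac{y_e}{N\hat G}\Big)^N,\qquad y_e=\sum_{i:E_m^i=e}Q_mf(z_m^i).$$

We have $|(1-y/N)^N-e^{-y}|\le1/N$ on $[0,N]$, and $\sum_ey_e\le N\hat G$. Hence the conditional mean is within $1/N+|1-\hat G|$ of $N^{-1}\sum_ee^{-y_e}=\Psi_m(1-e^{-Q_mf})$. Iterating,

$$\Psi_{t+1}(1)=\Psi_s(u_{s,t})+o_{\mathbb P}(1)=1-a_{s,t}+o_{\mathbb P}(1).$$

The left-hand side is the fraction of extinct families. ∎

For regular $\beta$, Lemma B.1 shows that Algorithm 1 follows the limiting schedule with probability tending to one. The particle filter does not depend on the schedule. So, using the same random numbers, the adaptive estimator and the one with the limiting schedule coincide on this event. (This coupling argument is that of Del Moral, Doucet and Jasra, 2012.) It remains to treat a deterministic schedule $(\varepsilon_m)$.

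Define random probability measures on paths by $\mu_0^i=\delta_{\xi_0^i}$ and

$$\mu_{m+1}^i=\frac1{1+\varepsilon_m}\sum_{l=0}^{\varepsilon_m}\mu_m^{I^{i,l}}\otimes\delta_{\xi_{m+1}^i}.$$

Then $\tau_m^i=\mu_m^ih_m$ and $\tilde\tau_m^i=\mu_m^i(h_m^2)$. Let $\phi^N_{0:n}=\sum_i\omega_n^i\mu_n^i/\sum_i\omega_n^i$.

**Lemma B.2.** *There is a constant $C_n$, depending on the model, the particle filter and $n$, such that for all $f\in L^2(\phi_{0:n})$ and $\epsilon>0$,*

$$\limsup_{N\to\infty}\mathbb P\big(\sqrt N|\phi_{0:n}^Nf-\phi_{0:n}f|>\epsilon\big)\le C_n\epsilon^{-2}\phi_{0:n}(f^2).\tag{B.1}$$

*Proof.* Let $L_m$ be the kernel with density $\ell_m$, and put $\Gamma_m=\chi\otimes L_0\otimes\cdots\otimes L_{m-1}$. Define

$$\Gamma_m^N=\frac{\Pi_m}{N}\sum_i\omega_m^i\mu_m^i,\qquad\Pi_m=\prod_{k<m}\frac1N\sum_i\omega_k^i\vartheta_k(\xi_k^i).$$

Given the past, for every $l\le\varepsilon_m$ and every bounded $g$, the expectation of $\omega_{m+1}^i\,g(I^{i,l},\xi_{m+1}^i)$ is

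$$\frac{\sum_j\omega_m^j\int\ell_m(\xi_m^j,x)g(j,x)\,dx}{\sum_j\omega_m^j\vartheta_m(\xi_m^j)}.$$

For $l\ge1$ this holds because the normalizer of the backward probabilities cancels. Thus $\Gamma_{m+1}^N$ has conditional mean $\Gamma_m^N\otimes L_m$.

With $f_m=(L_m\otimes\cdots\otimes L_{n-1})f$, the sequence $\Gamma_m^Nf_m$ is therefore a martingale with mean $\Gamma_nf$. Each increment is an average of $N$ conditionally independent centered terms. The quantities $\Pi_m$, $\omega_m^i$ and $L_m1$ are bounded. By Jensen's inequality, the second moment of an increment is at most a constant times $\Gamma_m(f_m^2)/N$, and hence at most a constant times $\phi_{0:n}(f^2)/N$. Apply this to $f-\phi_{0:n}f$ and to the constant 1, and take the ratio. ∎

Put $\theta_m=1/(1+\varepsilon_m)$ and $\theta_{k:m}=\theta_k\cdots\theta_m$. Write $H_m=H_{m,n}(Z_m)$ and $\bar H_m=\mathbb E[H_m\mid X_m]$. For functionals with bounded terms, under Assumption 1 and a deterministic schedule, Corollary B.7 of MOA gives asymptotic normality with variance

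$$
\begin{aligned}
\sigma_n^2={}&\sum_{m=0}^n\mathbb E[H_mF_m^2]+2\sum_{m=0}^{n-1}\theta_m\mathbb E[H_{m+1}D_mF_{m+1}]\\
&+\sum_{0\le k\le m<n}\theta_{k:m}\,\mathbb E\big[\big(\theta_mH_{m+1}+(1-\theta_m)\bar H_{m+1}\big)D_k^2\big].
\end{aligned}\tag{B.2}
$$

We spell out the translation from the kernel notation used there. With $\Lambda_m=L_m\cdots L_{n-1}1$, we have $H_{m+1}=(\phi_m\vartheta_m)w_m\Lambda_{m+1}/\phi_m\Lambda_m$, and the function $\tilde{\mathbf D}_{m,n}h_n$ of MOA is $\Lambda_mF_m$. The initial term there is $\mathbb E[H_0F_0^2]$. Abbreviate $\theta=\theta_m$, $H=H_{m+1}$, $\bar H=\bar H_{m+1}$ and $F=F_{m+1}$. The $m$th terms of the five sums are then, in order,

$$
\begin{gathered}
\mathbb E[HF^2],\qquad(1-\theta)\sum_{k\le m}\theta_{k:m}\mathbb E[\bar HD_k^2],\qquad\theta\sum_{k<m}\theta_{k:m}\mathbb E[HD_k^2]+\theta^2\mathbb E[\bar HD_m^2],\\
2\theta(1-\theta)\mathbb E[HD_mF],\qquad\theta^2\mathbb E[(H-\bar H)(F+D_m)^2].
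\end{gathered}
$$

Since $\mathbb E[D_m\mid X_{m+1}]=0$, the last term equals $\theta^2\mathbb E[(H-\bar H)D_m^2]+2\theta^2\mathbb E[HD_mF]$. Adding the terms gives (B.2).

For square-integrable terms, we truncate. For fixed $n$ the $H_m$ are bounded, so (B.2) is continuous in the terms of $h_n$ with respect to $L^2(\phi_{0:n})$. By (B.1), the rescaled error of the discarded part tends to zero in probability when first $N$ and then the truncation level tend to infinity. This proves Proposition 3.1. ∎

## C. Reduction of the asymptotic variance

**Lemma C.1.** *Under Assumptions 1–3,*

$$\sum_kc_k^{\kappa/2}\le Kn,\qquad\sum_kv_k^{2/\gamma}\le Cn.\tag{C.1}$$

*Moreover, for every deterministic schedule,*

$$\Big|\sigma_n^2-\sum_{k=0}^nv_kS_k\Big|\le Cn,\qquad\text{where }S_k=\sum_{m=k+1}^n\theta_{k:m-1}c_m.$$

*Proof.* We have $\mathbb EH_m=c_m$ and $\mathbb EH_m^{\kappa-1}\le A_m$. Since $A_m\ge1$ and $\kappa-1\ge\kappa/2$,

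$$c_m^{\kappa/2}\le\mathbb EH_m^{\kappa/2}\le A_m.$$

Let $g_0(Z_0),\dots,g_n(Z_n)$ be the centered terms of $h_n$. Then

$$F_m=\sum_{k=0}^n\mathbb E[g_k\mid X_m],\qquad T_m-\mathbb ET_m=\sum_{k\le m}\mathbb E[g_k\mid X_m].$$

Also, $D_m$ is unchanged if $T_m$, $\tilde h_m$ and $T_{m+1}$ are centered. By (A.1), Young's convolution inequality and Assumption 3,

$$\sum_m\mathbb E|F_m|^{4/\gamma}+\sum_m\mathbb E|D_m|^{4/\gamma}\le Cn.$$

This proves (C.1).

The exponents $\kappa/2$ and $1/\gamma$ are conjugate. Hölder's inequality thus bounds the first two sums in (B.2) by $Cn$.

In the third sum, $D_k^2$ is a function of $Z_{k+1}$. The factor multiplying it is a function of $Z_{m+1}$, with mean $c_{m+1}$ and with $L^{\kappa/2}$ norm at most $\|H_{m+1}\|_{\kappa/2}$. By (A.1), the expectation of the product differs from $c_{m+1}v_k$ by at most

$$C\varrho_{1/\gamma}^{m-k}\|H_{m+1}\|_{\kappa/2}\|D_k^2\|_{1/\gamma}.$$

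By the inequalities of Hölder and Young, these errors sum to at most $Cn$. ∎

## D. The mass of a cycle

Write $c(\mathsf C)=\sum_{m\in\mathsf C}c_m$ and $e_j=|\beta c(\mathsf C_j)/2-1|$.

**Lemma D.1.** *Let Assumptions 1–3 hold, with $\beta\le1/2$ and $n\ge\beta^{-2}$. Every cycle has at most $2/\beta$ points, and*

$$\sum_{j=0}^Je_j\le C\beta^{1+\gamma/2}n.$$

*Proof.* We use the elementary bounds

$$\frac1y+\frac12\ \le\ \frac1{1-e^{-y}}\ \le\ \frac1y+\frac12+\frac{y\wedge1}2,\qquad y>0.\tag{D.1}$$

Fix $s\le t<n$. In this proof, $u_m$, $a_m$ and $H_m$ stand for $u_{m,t}$, $a_{m,t}$ and $H_{m,t}$, with $u_{t+1}=a_{t+1}=H_{t+1}=1$. Put $y_m=Q_mu_{m+1}$, so that $\eta_my_m=a_{m+1}$. Put $c_{m,t}=\eta_m(H_m^2)$.

For $R\ge1$, let $\lambda_m=R^{2-\kappa}A_m$. For every horizon,

$$\eta_m(H_m^2\mathbf 1_{\{H_m>R\}})\le\lambda_m,\qquad c_{m,t}\le R^2+\lambda_m.$$

*Step 1: cycle lengths.* By Jensen's inequality, $a_m\le1-e^{-a_{m+1}}$. Then (D.1) gives

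$$1/a_m\ge1+(t-m+1)/2.\tag{D.2}$$

A cycle with more than one point has $a_{s_j,t_j-1}\ge\beta$. Hence every cycle has at most $2/\beta-1$ points.

From now on let $t-s+1\le2/\beta$. Then (D.2) yields $\sum_{m=s}^ta_{m+1}\le C\log(1/\beta)$.

*Step 2: upper bound on $1/a_s$.* Let $b_m=\eta_m(H_m^2/u_m)$, so that $b_{t+1}=1$. The Cauchy–Schwarz inequality gives $1/a_s\le b_s$ and

$$H_m^2=(Q_mH_{m+1})^2\le y_m\,Q_m(H_{m+1}^2/u_{m+1}).$$

Combining this with (D.1),

$$b_m\le b_{m+1}+\tfrac12c_{m,t}+\tfrac12\eta_m\big(H_m^2(y_m\wedge1)\big).$$

The last integral is at most $c_{m,t}$, and also at most $\lambda_m+R^2a_{m+1}$. Therefore

$$\frac1{a_s}\le1+\sum_{m=s}^tc_{m,t},\qquad\frac2{a_s}\le\sum_{m=s}^t(c_{m,t}+\lambda_m)+CR^2\log(1/\beta).\tag{D.3}$$

*Step 3: lower bound on $1/a_s$, assuming $a_s\ge\beta$.* By induction, $u_m\le y_m\le H_m$. Put $f_m=u_m/H_m\in(0,1]$. Under $\pi_t$,

$$f_m\le y_m/H_m=\mathbb E_t[f_{m+1}\mid Z_m],\qquad\mathbb E_tf_m=a_m.$$

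Thus $(f_m)$ is a submartingale.

By (A.1), there is an integer $1\le k\le C\log(1/\beta)$ such that, with $l=(m+k)\wedge(t+1)$,

$$\mathbb E_t\big|\mathbb E_t[f_l\mid Z_m]-a_l\big|\le\beta^2.$$

For $l=t+1$ this is trivial, since $f_{t+1}=1$. The variable $y_m/H_m$ is at most $\mathbb E_t[f_l\mid Z_m]$ and has mean $a_{m+1}\le a_l$. Hence

$$
\begin{aligned}
d_m:=\eta_m\Big(H_m-\frac{y_m}{a_{m+1}}\Big)_+&\le\frac{\mathbb E_t(a_l-y_m/H_m)_+}{a_l}\\
&\le\frac{\beta^2+a_l-a_{m+1}}{a_l}\le\beta+\log\frac{a_l}{a_{m+1}}.
\end{aligned}
$$

The logarithms telescope, so

$$\sum_{m=s}^td_m\le2+k\log(1/\beta)\le C\log^2(1/\beta).$$

Next, $a_{m+1}-a_m=\eta_m(y_m-1+e^{-y_m})$. The function $y-1+e^{-y}$ is increasing on $[0,\infty)$ and is at least $y^2/2-y^3/6$. With $U_m=\min(y_m/a_{m+1},H_m,R)$, we obtain

$$\frac2{a_m}-\frac2{a_{m+1}}\ge\frac{2(a_{m+1}-a_m)}{a_{m+1}^2}\ge\eta_m(U_m^2)-\frac{R^3a_{m+1}}3.$$

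Moreover,

$$\eta_m(U_m^2)\ge\eta_m\big((H_m\wedge R)^2\big)-2Rd_m\ge c_{m,t}-\lambda_m-2Rd_m.$$

Summing over $m$ gives

$$\frac2{a_s}\ge\sum_{m=s}^t(c_{m,t}-\lambda_m)-CR^3\log^2(1/\beta).\tag{D.4}$$

*Step 4: change of horizon.* Let $\Phi=H_{t,n}/G_t$, a function of $Z_t$. Then $\mathbb E_t\Phi=1$. By the Cauchy–Schwarz inequality,

$$\mathbb E_t\Phi^2=\eta_t\big((Q_tH_{t+1,n})^2/G_t\big)\le c_{t+1}.$$

Since $H_{m,n}=H_{m,t}\,\mathbb E_t[\Phi\mid Z_m]$, (A.1) gives $\eta_m|H_{m,n}-H_{m,t}|\le C\varrho^{t-m}c_{t+1}^{1/2}$. Truncating both densities at $R$,

$$\sum_{m=s}^t|c_m-c_{m,t}|\le\sum_{m=s}^t\lambda_m+CRc_{t+1}^{1/2}\le\sum_{m=s}^t\lambda_m+C(R^2+\lambda_{t+1}).\tag{D.5}$$

*Step 5: summation over cycles.* Put

$$\mathcal E_j=R^3\log^2(1/\beta)+\sum_{m=s_j}^{(t_j+1)\wedge n}\lambda_m.$$

For $j<J$ we have $a_{s_j,t_j}<\beta$. So (D.3) and (D.5) give $c(\mathsf C_j)\ge2/\beta-C\mathcal E_j$.

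For $j\le J$, apply (D.4) and (D.5) on $[s_j,t_j-1]$, if this interval is nonempty, and add $c_{t_j}\le R^2+\lambda_{t_j}$. This gives $c(\mathsf C_j)\le2/\beta+C\mathcal E_j$.

For $j<J$, the first bound in (D.3) implies $1/\beta<2\sum_{m\in\mathsf C_j}A_m$. Hence $J\le2K\beta n$. Altogether,

$$\sum_{j=0}^Je_j\le1+C\beta\sum_{j=0}^J\mathcal E_j\le1+C\beta n\big(\beta R^3\log^2(1/\beta)+R^{2-\kappa}\big).$$

Take $R=\beta^{-1/4}$. The claim follows from $\gamma/2\le1/6$, $(\kappa-2)/4\ge\gamma/2$ and $1\le\beta^2n$. ∎

## E. Proof of Theorem 3.2

Part (iii) follows from Lemma D.1, since $|\frac\beta2\sum_mc_m-(J+1)|\le\sum_je_j$.

### E.1 The sawtooth profile and part (i)

Let $\zeta_k=c_0+\dots+c_k$. For $k\in\mathsf C_j$, define the *phase*

$$\psi_k=\frac{\zeta_{t_j}-\zeta_k}{c(\mathsf C_j)}\in[0,1).$$

With $\theta=1/(1+M)\le1/2$, the limiting schedule gives

$$S_k=\psi_k\,c(\mathsf C_j)+\sum_{i=j+1}^J\theta^{i-j}c(\mathsf C_i).$$

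Put $r_k=\beta S_k/2-\psi_k-1/M$. Since $\sum_{i\ge1}\theta^i=1/M$,

$$|r_k|\le\sum_{i=j}^J\theta^{i-j}e_i+\sum_{i>J}\theta^{i-j}.$$

Cycles have at most $2/\beta$ points, so Lemma D.1 yields

$$\sum_k|r_k|\le\frac2\beta\Big(2\sum_ie_i+2\Big)\le C\beta^{\gamma/2}n.$$

The bound on cycle lengths also gives $S_k\le2\sum_{m>k}2^{-\beta(m-k)/2}c_m$. By Young's inequality and (C.1), $\sum_k|r_k|^{\kappa/2}\le Cn$. Hölder's inequality and (C.1) then give $\sum_kv_k^2|r_k|\le Cn$. Consequently,

$$\sum_kv_k|r_k|\le\Big(\sum_k|r_k|\Big)^{1/2}\Big(\sum_kv_k^2|r_k|\Big)^{1/2}\le C\beta^{\gamma/4}n.$$

Together with Lemma C.1, this shows that

$$\Big|\beta\sigma_n^2(\beta)-2\sum_{k=0}^nv_k\Big(\psi_k+\frac1M\Big)\Big|\le C\beta^{\gamma/4}n.\tag{E.1}$$

Part (i) follows from (A.2) and $0\le\psi_k<1$.

### E.2 Equidistribution of the phases and part (ii)

By (E.1), it suffices to bound the average of $|\sum_kv_k(\psi_k-1/2)|$ over $\beta\in[\beta_0,2\beta_0]$. Write $\mathbf e(x)=e^{2\pi ix}$. We use two classical inequalities (Montgomery, 1994, Chapters 1 and 7).

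* *Erdős–Turán.* If $\mu$ is a measure of mass $V$ on $[0,1)$ and $q\ge1$ is an integer, then
$$\sup_x|\mu[0,x)-Vx|\le C\Big(\frac Vq+\sum_{r=1}^q\frac1r\Big|\int\mathbf e(rx)\,\mu(dx)\Big|\Big).$$
* *Montgomery–Vaughan.* If the real numbers $\omega_k$ are at mutual distance at least $g$, and $I$ is an interval, then
$$\int_I\Big|\sum_kv_k\mathbf e(\omega_k\beta)\Big|^2d\beta\le(|I|+1/g)\sum_kv_k^2.$$

Let $q=\lceil\beta_0^{-\gamma/12}\rceil$. By (C.1), $V_n\le Cn$ and $\sum_kv_k^2\le Cn$. Apply the first inequality to $\mu=\sum_kv_k\delta_{\psi_k}$ and integrate over $x$:

$$\Big|\sum_kv_k(\psi_k-\tfrac12)\Big|\le\frac{Cn}q+C\sum_{r=1}^q\frac1r\Big|\sum_kv_k\mathbf e(r\psi_k)\Big|.\tag{E.2}$$

Cut $\{0,\dots,n\}$ into consecutive windows $W$ of length $L=\lceil2q^2/\beta_0\rceil$, the last possibly shorter. The windows do not depend on $\beta$. Since $L\le Cn$, there are at most $Cn/L$ of them.

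Let $e(W)$ be the sum of the $e_j$ over the cycles that meet $W$. Each cycle meets at most two windows, so Lemma D.1 gives

$$\sum_W|W|\,e(W)\le2L\sum_je_j\le Cq^2\beta_0^{\gamma/2}n.\tag{E.3}$$

For $k\in\mathsf C_j$,

$$\big|\psi_k+\beta\zeta_k/2-\beta\zeta_{t_j}/2\big|\le e_j,$$

and for $j\ge1$,

$$\big|\beta\zeta_{t_j}/2-\beta\zeta_{t_{j-1}}/2-1\big|=e_j.$$

Hence, on each window, $\psi_k+\beta\zeta_k/2$ stays within $2e(W)$ of a constant modulo 1. Using $\min(2,4\pi re)\le Cr\sqrt e$, the Cauchy–Schwarz inequality and (E.3), we obtain

$$\Big|\sum_kv_k\mathbf e(r\psi_k)\Big|\le\sum_W\Big|\sum_{k\in W}v_k\mathbf e(r\beta\zeta_k/2)\Big|+Crq\beta_0^{\gamma/4}n.\tag{E.4}$$

Neither $v_k$ nor $\zeta_k$ depends on $\beta$. Since $c_m\ge1$, the frequencies $r\zeta_k/2$ are at mutual distance at least $r/2$. Also $r\beta_0\le2$. The Montgomery–Vaughan inequality therefore gives

$$\frac1{\beta_0}\int_{\beta_0}^{2\beta_0}\Big|\sum_{k\in W}v_k\mathbf e(r\beta\zeta_k/2)\Big|^2d\beta\le\frac C{r\beta_0}\sum_{k\in W}v_k^2.$$

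By the Cauchy–Schwarz inequality, the average over $\beta$ of the sum over windows in (E.4) is at most

$$C\Big(\frac nL\cdot\frac n{r\beta_0}\Big)^{1/2}\le\frac{Cn}{q\sqrt r}.$$

Inserting this in (E.2), the required average is at most

$$Cn\big(q^{-1}+q^2\beta_0^{\gamma/4}\big)\le C\beta_0^{\gamma/12}n.$$

This proves (ii). ∎

## F. Proof of Proposition 4.1

*(a)* Block models satisfy bounds of the same form, with constants depending on $d$ (MOA, Section C.4). It therefore suffices to treat the original model.

Under every $\pi_t$, the time-reversed chain has kernels proportional to $\phi_m(dx)\ell_m(x,x')$. These are bounded below by $(\underline\varepsilon/\bar\varepsilon)\phi_m(dx)$. So the reversed chain has uniform mixing coefficient at most $(1-\underline\varepsilon/\bar\varepsilon)^k$ at lag $k$. The maximal correlation is at most twice the square root of this coefficient (Ibragimov's inequality; see Bradley, 2005). This gives Assumption 2.

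Integrating $\ell_m\le\|w_m\|_\infty\vartheta_mp_m$ shows that $\vartheta_m$ is uniformly bounded below. Now $H_{m,t}$ is proportional to $w_{m-1}\,L_m\cdots L_{t-1}\vartheta_t$. The ratio of any two values of the second factor is uniformly bounded, and $\eta_mw_{m-1}$ is uniformly bounded below. Hence $H_{m,t}$ is uniformly bounded, and Assumption 3 holds with $\kappa=3$.

*(b)* Assumption 1 holds because the observation densities are positive and bounded.

The precision matrix of $X_{0:t}$ given $Y_{0:t}$ does not depend on the data, and its spectrum lies in a fixed compact subset of $(0,\infty)$. Correlations between neighboring states are thus at most some $\varrho<1$ in absolute value. Correlations multiply along a scalar Gaussian Markov chain, and the maximal correlation of a Gaussian pair is its absolute correlation. This proves Assumption 2. By the Markov property it also holds for blocks.

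Consider a block $X_{s:s'}$ of at most $d$ states, and a horizon $t\ge s'$. Its function $H$ is the density of the law of $X_{s:s'}$ given $Y_{0:t}$ with respect to its law given $Y_{0:s-1}$. The covariance matrix of the former law is uniformly bounded below, and that of the latter is uniformly bounded above.

Choose coordinates in which the latter law is standard normal and the former has diagonal covariance. The diagonal entries are $1-\lambda_i$ with $0\le\lambda_i\le\bar\lambda<1$, where $\bar\lambda$ is independent of $s$ and $t$. Given $Y_{0:s-1}$, the coordinates of the posterior mean are independent with laws $\mathcal N(0,\lambda_i)$.

Choose $\kappa\in(2,3]$ with $(\kappa-1)^2\bar\lambda<1$. A Gaussian integration shows that the expectation of $\eta(H^\kappa)$ over the data is

$$\prod_i(1-\lambda_i)^{(1-\kappa)/2}\big(1-(\kappa-1)^2\lambda_i\big)^{-1/2},$$

which is uniformly bounded. At each point, $H$ is a martingale in $t$ under the law of the data. By Doob's inequality, the expectation of $\max_t\eta(H^\kappa)$ is also uniformly bounded.

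There are at most $d(n+1)$ possible blocks. Summing over all of them bounds $\sum_mA_m$ for every choice of blocks, including data-dependent ones, by a variable of expectation $O(n)$. By the tower property and stationarity, the second sum in Assumption 3 is likewise bounded by a variable of expectation $O(n)$. Markov's inequality completes the proof. ∎
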